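\documentclass[aps,prl,onecolumn]{revtex4}
\usepackage{amsmath,amssymb,amsthm,bm}
\newcommand{\bi}{\boldsymbol{i}}
\newcommand{\bj}{\boldsymbol{j}}
\newcommand{\tr}{\mathrm{tr}}
\newcommand{\crs}{\mathrm{cr}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\cH}{\mathcal{H}}
\newtheorem{theorem}{Theorem}
\begin{document}

\title{All Moments and All Limiting Level Densities of the Embedded Gaussian Unitary Ensemble}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study the embedded Gaussian Unitary Ensemble of $m$ spinless fermions or bosons in $l$ levels with a random $k$-body potential. We find every limit of the ensemble-averaged level density, scaled to unit variance, along sequences $(l,m,k)$ for which the dimension diverges. Each moment is given exactly, at finite $l$, by coefficients of powers of two determinants per Wick contraction. Uniformly in $l$, $m$ and $k$, each fixed moment is within $O(R^{-1/2})$ of that of a $q$-normal law, where $R=\min(m,l-m)$ for fermions and $R=\min(m,l)$ for bosons. The exponent of this uniform bound is optimal. When $R$ stays bounded, exactly three further families of laws occur, belonging to few particles, few fermionic holes and few bosonic levels. We also determine when the level density is self-averaging.
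\end{abstract}
\maketitle

\noindent\textit{Introduction.~}The gaussian ensembles of Random Matrix Theory couple all basis states to one another, whereas a physical Hamiltonian moves only a few particles at a time. The embedded ensembles \cite{french,mon} take this into account by letting a random $k$-body potential act on $m$ particles in $l$ single-particle levels. With three parameters there are many ways of making the dimension large, and the first question about each of them is the shape of the level density.

Mon and French \cite{mon} found a gaussian for $k\ll m\ll l$. The fourth moment was calculated by Benet, Rupp and Weidenm\"uller for fermions \cite{weid}, and with Asaga for bosons \cite{weidbose}. Small and M\"uller \cite{sm} reached the eighth moment of the embedded Gaussian Unitary Ensemble (GUE) for $l\to\infty$ at fixed $m$ and $k$. They suggested that the transition at $2k=m$ persists to all orders, and later named dense bosonic systems as a further problem \cite{sm2}.

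Subsequent work has centred on the $q$-normal law \cite{bs}, which interpolates between the semi-circle ($q=0$) and the gaussian ($q=1$). It had appeared for distinguishable particles \cite{sniady} and for spins \cite{es}, and Vyas and Kota \cite{vk} proposed it for the embedded ensembles on the basis of low moments. Tall and Tomsovic \cite{tt} derived it for both statistics in the limit where $m/l$ and $k^2/m$ are fixed (see also \cite{bnr}). For bosons with $l\to\infty$ and $m/l\to\infty$, the review \cite{kcv} records it as an expectation supported by numerics. For the closely related Kikuchi matrices, Bandeira \textit{et al.} \cite{kikuchi} obtained all moments at fixed $m$ and $k$, and the $q$-normal law when $l\to\infty$ is taken before $m\to\infty$.

Here we treat the embedded GUE with no scaling relation between the parameters. We first give an exact formula for every moment (Theorem \ref{th:exact}). We then prove the $q$-normal approximation with an error bound which is uniform in all three parameters and has the optimal exponent (Theorem \ref{th:q}). The tool is a crossing identity, which gives the mean and the variance of the Casimir operator on a product of independent Hamiltonians. The error is small unless there are few particles, few holes or few levels. We solve these three cases separately and so obtain the complete list of limiting densities (Theorem \ref{th:all}). The limit of \cite{sm} is one entry of the list. To our knowledge the laws for few holes, and for few levels with $k$ proportional to $m$, have not been identified in the embedded ensembles before.

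\medskip
\noindent\textit{The Embedded GUE.~}Put $\epsilon=-1$ for fermions and $\epsilon=+1$ for bosons. Throughout, $l\ge2$ and $1\le k\le m$, and for fermions the number of holes $h=l-m$ is at least one. The $j$-particle space $\cH_j$ has dimension $N_j=\binom lj$ or $\binom{l+j-1}{j}$ respectively. We write $N=N_m$, and $\langle X\rangle=\tr X/N$ for operators on $\cH_m$. Let $a_{\bj}^\dag$ be the monomial in creation operators which produces the normalized basis state $\bj$ of $\cH_k$ from the vacuum. The potential is
\begin{equation}
V_k=\sum_{\bj,\bi}v_{\bj\bi}\,a_{\bj}^\dag a_{\bi},\qquad \overline{v_{\bj\bi}v_{\bj'\bi'}}=\delta_{\bj\bi'}\delta_{\bi\bj'},
\end{equation}
with $v$ a centred hermitian gaussian matrix. Equivalently $V_k=\binom mk P(v\otimes1)P$, where $P$ projects $(\mathbb C^l)^{\otimes m}$ onto $\cH_m$. A bar denotes the ensemble average, while $\E$ and $\Prob$ refer to auxiliary random variables.

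The standard sum rule, which also follows from (\ref{eq:UkDk}) below, states that $\overline{V_k^2}$ is the identity multiplied by
\begin{equation}
\sigma^2=\binom mk\binom{h+k}{k}\quad\text{(fermions)},\qquad \sigma^2=\binom mk\binom{l+m-1}{k}\quad\text{(bosons)}.
\end{equation}
We set $H=H_k=V_k/\sigma$. The level density is the probability measure giving mass $1/N$ to each eigenvalue of $H$. By Schur's lemma $\langle P(v\otimes 1)P\rangle=\tr\, v/N_k$, so the centroid $\langle H\rangle$ is gaussian with variance
\begin{equation}\label{eq:w}
w=\frac{\binom mk^2}{N_k\sigma^2},\qquad w\le\binom{h+k}{k}^{-1}\ \text{(fermions)},\qquad w\le\binom{l+k-1}{k}^{-1}\ \text{(bosons)}.
\end{equation}

The odd moments of the averaged density vanish, and Wick's theorem gives
\begin{equation}\label{eq:wick}
M_{2n}:=\overline{\langle H^{2n}\rangle}=\sum_\pi T_\pi,\qquad T_\pi=\overline{\langle H^{(e_1)}\cdots H^{(e_{2n})}\rangle}.
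\end{equation}
The sum runs over the \textit{diagrams} $\pi$, the pairings of $1,\dots,2n$ by $n$ chords. The point $p$ lies on the chord $e_p$ and has partner $\pi(p)$, and each chord $e$ carries an independent copy $H^{(e)}$ of $H$. Explicitly,
\begin{equation}\label{eq:explicit}
\sigma^{2n}N\,T_\pi=\sum_{\bj_1,\dots,\bj_{2n}}\tr\prod_{p=1}^{2n}a^\dag_{\bj_p}a_{\bj_{\pi(p)}} .
\end{equation}
We write $\crs(\pi)$ for the number of crossing pairs of chords, and $Q_k$ for the weight of the diagram made of two crossing chords, so that $M_4=2+Q_k$. The $q$-normal law is the symmetric law with even moments $\sum_\pi q^{\crs(\pi)}$, where $0^0=1$. It has compact support for $0\le q<1$ \cite{bs}.

We shall need a special case of an inequality of Buchholz \cite{buchholz},
\begin{equation}\label{eq:one}
|T_\pi|\le1 .
\end{equation}
To see this, write $H=\sum_\alpha x_\alpha B_\alpha$ with independent standard real gaussians $x_\alpha$ and hermitian $B_\alpha$. Then $\sum_\alpha B_\alpha^2=1$, and $T_\pi$ is a sum of traces with one label $\alpha$ per chord. Let $\tau_n$ be the largest $|T_\pi|$ for $n$ chords, with $\tau_0=1$. Place the points on a circle and cut it into two arcs of $n$ points, so that an end point of the first arc has its partner in the second. One of $(1,\dots,n)$ and $(n+2,\dots,2n,1)$ will serve as the first arc. Summing the labels internal to each arc gives $T_\pi=\sum_\gamma\langle X_\gamma Y_\gamma\rangle$, where $\gamma$ collects the remaining labels. Hence $|T_\pi|^2\le\sum_\gamma\langle X_\gamma X_\gamma^\dag\rangle\sum_\gamma\langle Y_\gamma^\dag Y_\gamma\rangle$. Both factors are weights of diagrams with $n$ chords. The first has a chord joining neighbours, which can be deleted. Thus $\tau_n^2\le\tau_{n-1}\tau_n$, proving (\ref{eq:one}).

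By Wick's theorem it follows that any product $Y$ of $j$ copies of $H$, repeated or independent, obeys
\begin{equation}\label{eq:Y}
\overline{\langle Y^\dag Y\rangle}\le(2j-1)!! .
\end{equation}
In particular $M_{2n}\le(2n-1)!!$. By Carleman's criterion, convergence of every $T_\pi$ therefore implies weak convergence of the averaged density to the unique law with the limiting moments.

\medskip
\noindent\textit{The Moments at Finite $l$.~}Given $\pi$, let $K$ be the $2n\times2n$ matrix with $K_{pp'}=1$ if $\pi(p)<p'$ and $K_{pp'}=0$ otherwise. Let $J$ be the matrix of ones and $u=\mathrm{diag}(u_1,\dots,u_{2n})$. Define
\begin{equation}
F_0=\det(1-uK),\qquad F_1=\det(1-uK+uJ).
\end{equation}

We begin with bosons. In (\ref{eq:explicit}) let each $\bj_p$ have any number $|\bj_p|$ of particles, with weight $u_p^{|\bj_p|}$. Take the trace over the whole Fock space with weight $x^{\hat n}$, where $\hat n$ is the number operator. The resulting formal power series factorizes over the levels. If $z_p$ are independent complex gaussians of variance $u_p$, one level contributes
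\begin{equation}
\E\,\tr\Big[x^{\hat n}\prod_p e^{z_pa^\dag}e^{\bar z_{\pi(p)}a}\Big]
=\frac{1}{1-x}\,\E\exp\Big[\bar z\cdot\Big(K+\frac{xJ}{1-x}\Big)z\Big]
=\frac1{F_0-xF_1}.
\end{equation}
The first step uses $e^{\beta a}e^{\alpha a^\dag}=e^{\alpha\beta}e^{\alpha a^\dag}e^{\beta a}$ and $\tr(x^{\hat n}e^{\alpha a^\dag}e^{\beta a})=(1-x)^{-1}e^{\alpha\beta x/(1-x)}$. In the second step the gaussian average is an inverse determinant, and $\det(1-uK+suJ)=F_0+s(F_1-F_0)$ because $J$ has rank one. Now (\ref{eq:explicit}) is the coefficient of $x^m\prod_pu_p^k$ in $(F_0-xF_1)^{-l}$, and the coefficient of $x^m$ in this series is $NF_1^mF_0^{-l-m}$.

Fermions follow from the rule $l\to-l$, which is familiar for the low moments \cite{kota} and which we now verify for every diagram. In $P(v\otimes1)P$ we may replace $v$ by a GUE matrix on all of $(\mathbb C^l)^{\otimes k}$, since only its compression to $\cH_k$ matters. Write the trace as one over $2nm$ tensor factors, and expand each of the $2n$ projectors in permutations $s_p$ of $m$ factors. Up to a constant independent of $l$ and $\epsilon$, (\ref{eq:explicit}) becomes a sum of terms $l^{\,c}$, multiplied for fermions by $\prod_p\mathrm{sgn}\,s_p$. Here $c$ is the number of cycles of a permutation of the $2nm$ factors. That permutation is a product of the $s_p$, of $nk$ transpositions from the chords, and of $m$ cycles of length $2n$ from the trace. Comparing signs gives $\prod_p\mathrm{sgn}\,s_p=(-1)^{c+m+nk}$. The fermionic sum is thus $(-1)^{m+nk}$ times the bosonic polynomial evaluated at $-l$. Since $\binom{-l+m-1}{m}=(-1)^m\binom lm$, we have proved the following.

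\begin{theorem}\label{th:exact}
For both statistics, all $l,m,k$ as above and every diagram with $n$ chords,
\begin{equation}\label{eq:exact}
T_\pi=\frac{\epsilon^{nk}}{\sigma^{2n}}\,\big[u_1^k\cdots u_{2n}^k\big]\,F_1^{\,m}F_0^{-\epsilon l-m},
\end{equation}
where the bracket extracts a Taylor coefficient at $u=0$.
\end{theorem}

For two crossing chords, for instance, $F_0=1-u_3-u_4$ and $F_1=1+u_1+u_2-u_1u_3-u_2u_4+u_1u_2u_3u_4$.

\medskip
\noindent\textit{The Crossing Identity.~}For uniform estimates we use a different description of the chords. Let
\begin{equation}
D[X]=\sum_{i=1}^la_iXa_i^\dag,\qquad U[X]=\sum_{i=1}^la_i^\dag Xa_i,\qquad c_j=j\big(l+\epsilon(j-1)\big).
\end{equation}
The maps $D$ and $U$ take operators on $\cH_j$ to operators on $\cH_{j-1}$ and $\cH_{j+1}$, and they are adjoint for the inner product $\tr X^\dag Y$. On operators on $\cH_j$, the relation $a_ia_{i'}^\dag=\delta_{ii'}+\epsilon a_{i'}^\dag a_i$ gives $DU-UD=l+2\epsilon j=c_{j+1}-c_j$. Hence
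\begin{equation}
L:=c_j-UD=c_{j+1}-DU
\end{equation}
is self-adjoint and commutes with $U$ and $D$. It is the Casimir operator for conjugation by $\mathrm U(l)$.

If $X$ is an eigenvector of $L$, then either $D[X]=0$ and the eigenvalue is $c_j$, or $D[X]$ is an eigenvector with the same eigenvalue. The eigenvalues for $j$ particles therefore lie among $c_0=0,\ c_1=l,\ \dots,\ c_j$. Since $c_j\ge l$ for $1\le j\le m$, the map $D$ is injective on the kernel of $L$. So this kernel is one-dimensional, and it is spanned by the identity $U^j[1]/j!$.

For $m$ particles we have $U^jD^j=U^{j-1}(c_{m-j+1}-L)D^{j-1}$, and so
\begin{equation}\label{eq:UkDk}
j!^2\,\overline{V_jXV_j}=U^jD^j[X]=\prod_{i=0}^{j-1}(c_{m-i}-L)[X].
\end{equation}
After normalization this reads
\begin{equation}\label{eq:phi}
\overline{H_jXH_j}=\phi_j(L)[X],\qquad\phi_j(x)=\prod_{i=0}^{j-1}\Big(1-\frac{x}{c_{m-i}}\Big).
\end{equation}
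The numbers $\phi_j(c_\nu)$ are the normalized eigenvalues found in \cite{weid,weidbose}. Both $L$ and $U^jD^j$ are positive semi-definite, so on the spectrum of $L$
\begin{equation}\label{eq:mono}
0\le\phi_m\le\dots\le\phi_1\le1 .
\end{equation}

Let $X_r$ be a product of $r\ge1$ independent copies of $H_k$. As $\overline{\langle X_r^\dag X_r\rangle}=1$, we can define random variables $\xi_r$ and $\eta_j$, with values in the spectrum of $L$, by
\begin{equation}
\E f(\xi_r)=\overline{\langle X_r^\dag\, f(L)[X_r]\rangle},\qquad \E f(\eta_j)=\overline{\langle H_j\,f(L)[H_j]\rangle}.
\end{equation}
Note that $\xi_1$ has the law of $\eta_k$, and that $\Prob(\eta_k=0)=w$. Moreover $V_j=U^{m-j}[v]/(m-j)!$ with $v$ acting on $\cH_j$, so $\eta_j$ takes only the values $c_0,\dots,c_j$.

Take $H_j$ independent of $X_r$ and consider $\overline{\langle X_r^\dag H_jX_rH_j\rangle}$. We can apply (\ref{eq:phi}) either to $H_j$ or to the $r$ factors of $X_r$. Equating the results gives the \textit{crossing identity}
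\begin{equation}\label{eq:cross}
\E\,\phi_j(\xi_r)=\E\,\phi_k(\eta_j)^r\qquad(1\le j\le m).
\end{equation}
Together with (\ref{eq:mono}) it shows that the kurtosis is non-increasing in the rank. Indeed, for $j\le k$,
\begin{equation}\label{eq:Qmono}
Q_k=\E\phi_k(\eta_k)\le\E\phi_j(\eta_k)=\E\phi_k(\eta_j)\le\E\phi_j(\eta_j)=Q_j .
\end{equation}

We now remove chords one at a time, as in \cite{tt}. Choose a chord of $\pi$ with $|p-\pi(p)|$ minimal. The $r<n$ points between its ends lie on $r$ different chords, all of which cross it. Deleting it leaves a diagram $\pi'$ with $\crs(\pi')=\crs(\pi)-r$. If $r=0$ then $T_\pi=T_{\pi'}$. Otherwise, for any $y\in[0,1]$,
\[
T_\pi-y^rT_{\pi'}=\overline{\big\langle(\phi_k(L)[X_r]-y^rX_r)\,Y\big\rangle},
\]
where $Y$ is the product of the remaining factors. The Cauchy--Schwarz inequality, (\ref{eq:Y}) and induction on $n$ give
\begin{equation}\label{eq:reduce}
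\big|T_\pi-y^{\crs(\pi)}\big|^2\le C_n\max_{1\le r\le n}\E\big(\phi_k(\xi_r)-y^r\big)^2 .
\end{equation}
Here and below $C_n$ denotes a constant depending only on $n$. By (\ref{eq:mono}) and (\ref{eq:cross}) we have $\E\phi_k(\xi_r)^2\le\E\phi_k(\xi_r)=\E\phi_k(\eta_k)^r\le Q_k$. The choice $y=0$ therefore yields
\begin{equation}\label{eq:semi}
\big|T_\pi-0^{\crs(\pi)}\big|^2\le C_nQ_k .
\end{equation}
Thus the averaged density becomes semi-circular whenever the kurtosis tends to $2$.

\medskip
\noindent\textit{The $q$-Normal Law.~}In \cite{tt} the chord is evaluated by taking the components of $X_r$ of highest rank to dominate. We replace this step by a bound on the variance of $\xi_r$, which holds at every filling. Fix $r\le n$ and abbreviate
\[
\xi=\xi_r,\qquad g=\phi_k^{\,r},\qquad\delta=1-g(l),\qquad m_*=m(1+\epsilon m/l).
\]

Take $j=1$ in (\ref{eq:cross}). By (\ref{eq:w}), $\eta_1$ equals $0$ with probability $m^2/(lc_m)$, and otherwise it equals $l$. Hence
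\begin{equation}\label{eq:mean}
\E\xi=b\,\delta,\qquad b=c_m-m^2/l=m_*(l-\epsilon).
\end{equation}
Next take $j=2$, assuming $m\ge2$ and $l\ge3$. Put $\rho=c_2/l=2+2\epsilon/l$, $G=g(c_2)-1+\rho\delta$ and $\delta'=1-\phi_2(l)$. Then
\[
\phi_2(x)=1-\frac{\delta'x}{l}+\frac{x(x-l)}{c_mc_{m-1}}\quad\text{for all }x,\qquad
g(x)=1-\frac{\delta x}{l}+G\,\frac{x(x-l)}{c_2(c_2-l)}\quad\text{for }x\in\{0,l,c_2\}.
\]
The case $k=2$, $r=1$ of (\ref{eq:mean}) says that $\E\eta_2=b\delta'$. The linear terms in (\ref{eq:cross}) therefore cancel, leaving
\begin{equation}\label{eq:second}
\E\,\xi(\xi-l)=c_mc_{m-1}\,G\;\Prob(\eta_2=c_2).
\end{equation}

To estimate these exact expressions, let
\[
m_0=\min(m,l+\epsilon m),\qquad R=\min(m_0,l),\qquad\lambda=\frac{k^2}{m_*},\qquad\omega=\frac{k}{m_0}+\frac1l .
\]
For either statistics $m_0/2\le m_*\le2m_0^2/R$. Consequently $k/m_*\le2\omega$ and $\omega\le\sqrt{2\lambda/R}+1/R$. In the rest of this section the implied constants depend only on $n$. In view of (\ref{eq:one}) we may assume that $R$ exceeds a constant depending on $n$.

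Suppose first that $\lambda\le12\log R$, so that $\omega$ is small. For $i<k$ we have $c_{m-i}=(m-i)(l+\epsilon m-\epsilon(i+1))$, and hence
\begin{equation}\label{eq:est}
\beta_i:=\frac{l}{c_{m-i}}=\frac{1+O(\omega)}{m_*},\qquad
\delta=\frac{rk}{m_*}\big(1+O(\omega)\big),\qquad
\frac{\omega k}{m_*^2}=O\Big(\frac{\delta^2}{R}\Big).
\end{equation}
Expanding the logarithms gives
\[
\log g(c_2)-\rho\log g(l)=r\sum_{i<k}\big[\log(1-\rho\beta_i)-\rho\log(1-\beta_i)\big]=-\frac{rk}{m_*^2}\big(1+O(\omega)\big).
\]
Therefore $g(c_2)=(1-\delta)^\rho-rk/m_*^2+O(\delta^2/R)$. By Taylor's theorem $(1-\delta)^\rho-1+\rho\delta=\delta^2(1+O(1/l))$. Using also (\ref{eq:mean}), we obtain
\begin{equation}\label{eq:G}
G=\delta^2-\frac{rk}{m_*^2}+O\Big(\frac{\delta^2}R\Big),\qquad
\frac{l\,\E\xi}{b^2}=\frac{rk}{m_*^2}+O\Big(\frac{\delta^2}R\Big).
\end{equation}
In particular $G=O(\delta^2)$. On $[0,c_2]$ the function $g$ is a product of positive decreasing linear functions, so it is convex and $G\ge0$. We may thus bound the probability in (\ref{eq:second}) by one. Since $c_mc_{m-1}=b^2(1+O(1/R))$, the terms $rk/m_*^2$ in (\ref{eq:G}) cancel in the variance:
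\begin{equation}\label{eq:var}
\mathrm{Var}\,\xi\le c_mc_{m-1}G+l\,\E\xi-b^2\delta^2=O\big((\E\xi)^2/R\big).
\end{equation}

Let $Z=\xi/\E\xi$. The event $|Z-1|>\frac12$ has probability $O(1/R)$, and on it we use $0\le\phi_k(\xi)\le1$. Outside this event $\beta_i\xi/l=(rk/m_*)Z(1+O(\omega))$, which is $O(\omega)$. It follows that
\[
-\log\phi_k(\xi)=r\lambda Z\big(1+O(\omega)\big)\ge\lambda/3,\qquad
\big|\phi_k(\xi)-e^{-r\lambda}\big|\le C_n\lambda e^{-\lambda/3}\big(|Z-1|+\omega\big).
\]
As $\lambda e^{-\lambda/3}\omega=O(R^{-1/2})$, we conclude that $\E(\phi_k(\xi)-e^{-r\lambda})^2=O(1/R)$. This is the estimate needed in (\ref{eq:reduce}), with $y=e^{-\lambda}$. The case $r=1$ also shows that $Q_k\le e^{-\lambda/3}+O(1/R)$.

Suppose instead that $\lambda>12\log R$. The rank $j=\lceil\sqrt{3m_*\log R}\,\rceil$ is at most $k$ and satisfies $3\log R\le j^2/m_*\le12\log R$. By (\ref{eq:Qmono}) and the last bound, $Q_k\le Q_j=O(1/R)$. Now (\ref{eq:semi}) applies, and $e^{-\lambda}\le1/R$. The two cases together prove the following.

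\begin{theorem}\label{th:q}
Let $R=\min(m,l-m)$ for fermions and $R=\min(m,l)$ for bosons. For all $l,m,k$ as above and every diagram with $n$ chords,
\begin{equation}\label{eq:q}
\big|T_\pi-q^{\crs(\pi)}\big|\le\frac{C_n}{\sqrt R},\qquad q=\exp\Big(-\frac{k^2}{m(1+\epsilon m/l)}\Big),
\end{equation}
where $C_n$ depends only on $n$.
\end{theorem}

The value of $q$ agrees with the one obtained at fixed filling in \cite{tt}.

\medskip
\noindent\textit{Few Particles and Few Holes.~}Let $m$ and $k$ be fixed and $l\to\infty$, for either statistics. We use the picture of labelled slots employed for Kikuchi matrices in \cite{kikuchi}. Apply the operators in (\ref{eq:explicit}) successively to a basis state $\mu$. The first operator of a chord $e$ to act removes some $\bi_e$ and adds some $\bj_e$, and the second is its adjoint. In a non-zero term every level of $\bi_e$ comes from $\mu$ or from an earlier $\bj_f$. The terms in which the $m+nk$ levels of $\mu$ and the $\bj_e$ are not all distinct therefore total $O(l^{m+nk-1})$, and can be dropped. There remain $NN_k^n(1+O(1/l))$ choices of $\mu$ and the $\bj_e$.

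For such a choice, regard the levels of $\mu$ as the bottoms of $m$ stacks, with the occupied levels always on top. Choosing $\bi_e$ means choosing a set $S_e$ of $k$ stacks, on which the levels of $\bj_e$ are then placed in a fixed order. The second operator of $e$ gives zero unless these levels are all on top again, in which case it removes them and uncovers $\bi_e$. The term is thus non-zero exactly when crossing chords use disjoint sets of stacks. Its value is then $+1$. Indeed, order the creation operators of each state by stack. The first operator of $e$ is a sign times a product of replacements $a^\dag_{\rm new}a_{\rm old}$, each acting in place, and its adjoint carries the same sign. Since $\sigma^2=\binom mkN_k(1+O(1/l))$, we find
\begin{equation}\label{eq:particles}
T_\pi\to\Prob\big(S_e\cap S_f=\emptyset\text{ whenever $e$ crosses $f$}\big),
\end{equation}
where the $S_e$ are independent uniform $k$-subsets of $\{1,\dots,m\}$.

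This is the same law as for Kikuchi matrices \cite{kikuchi}, and it extends the results of \cite{sm} to all orders. With $Q=\binom{m-k}k/\binom mk$ the first limits are
\begin{equation}\label{eq:six}
M_4=2+Q,\qquad M_6=5+6Q+3Q^2+Q\binom{m-2k}{k}\Big/\binom mk .
\end{equation}
All moments are semi-circular for $2k>m$. A set of $j$ mutually crossing chords contributes exactly when $jk\le m$, which accounts for the thresholds observed in \cite{sm}.

From the tenth moment on there are further thresholds. Consider the chords $\{1,4\}$, $\{3,6\}$, $\{5,8\}$, $\{7,10\}$, $\{2,9\}$, each of which crosses its two cyclic neighbours. A stack can serve at most two of them, so $5k\le2m$ is necessary. For even $k$ it is also sufficient: take five blocks of $k/2$ stacks and give the $i$'th chord the blocks $2i$ and $2i+1$ modulo $5$.

Equation (\ref{eq:six}) also shows that the exponent in (\ref{eq:q}) is optimal. A $q$-normal law with $M_4=2+Q$ has $M_6=5+6Q+3Q^2+Q^3$. The last term of (\ref{eq:six}) vanishes for $2k\le m<3k$, and for $m\ge3k$ it equals
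\[
Q^3\prod_{i<k}\Big(1-\frac{k^2}{(m-k-i)^2}\Big).
\]
So the limit is never $q$-normal when $2k\le m$. Now take $m=k^2\to\infty$, with $l$ growing sufficiently fast. Then $R=m$ and $Q\to1/e$, and the deficit in $M_6$ is $(e^{-3}+o(1))R^{-1/2}$. No choice of $q$ can fit both $M_4$ and $M_6$ to accuracy $o(R^{-1/2})$.

Next let fermions have $h$ and $k$ fixed while $l\to\infty$. The first operator of $e$ empties $\bi_e$ and then fills $\bj_e$, which is any $k$-subset of the $h+k$ levels empty at that moment. Every level involved is an initial hole or belongs to some $\bi_e$. As before we may take these $h+nk$ levels to be distinct, which leaves $NN_k^n(1+O(1/l))$ choices.

This time we form $h$ stacks with the holes on top. The choice of $\bj_e$ is a $k$-subset $S_e$ of $\{1,\dots,h+k\}$, where the first $h$ labels denote the stacks and the others the levels of $\bi_e$. The new holes $\bi_e\setminus\bj_e$ are placed on the stacks in $S_e$. The levels in $\bi_e\cap\bj_e$ remain occupied and enter no stack. The second operator of $e$ again gives a non-zero result exactly when the levels placed by the first are on top. The signs cancel as before, now in terms of hole operators. With $\sigma^2=\binom{h+k}kN_k(1+O(1/l))$ we obtain
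\begin{equation}\label{eq:holes}
T_\pi\to\Prob\big(S_e\cap S_f\cap\{1,\dots,h\}=\emptyset\text{ whenever $e$ crosses $f$}\big),
\end{equation}
where the $S_e$ are independent uniform $k$-subsets of $\{1,\dots,h+k\}$. All the $S_e$ may avoid the stacks, so in the limit $M_{2n}\ge(2n-1)!!\binom{h+k}{k}^{-n}$. The law has unbounded support and kurtosis below $3$, and hence is not $q$-normal.

Finally let $h$ be fixed and $k\to\infty$. For fermions $c_j-l=(j-1)(l-j)$, so the product $\phi_k(l)$ telescopes to $\frac{m-k}{m}\frac{h}{h+k}$. Every non-zero eigenvalue $x$ of $L$ is at least $l$, and $\phi_j(x)\ge0$ for all $j$. Induction on $j$ then gives $\phi_k(x)\le\phi_k(l)$. Hence
\begin{equation}\label{eq:holesemi}
Q_k\le w+\frac{h}{h+k}\to0,
\end{equation}
and the limit is the semi-circle by (\ref{eq:semi}).

\medskip
\noindent\textit{Bosons in Few Levels.~}Let $l=d+1$ be fixed, $m\to\infty$ and $k/m\to\theta<1$. Put $t=\theta/(1-\theta)$. Following Holstein and Primakoff \cite{hp}, label a state by the occupations $\mu=(\mu_1,\dots,\mu_d)$ of all levels but one. This embeds $\cH_m$ in the Fock space of $d$ oscillators. The operator $\binom mk^{-1/2}a_\alpha$, for the $k$-particle state labelled by $\alpha$, sends $|\mu\rangle$ to a non-negative multiple of $|\mu-\alpha\rangle$. In multi-index notation the square of this multiple is
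\[
\binom\mu\alpha\binom{m-|\mu|}{k-|\alpha|}\Big/\binom mk\ \longrightarrow\ \binom\mu\alpha\theta^{|\alpha|}(1-\theta)^{|\mu|-|\alpha|}.
\]
Call the limiting operator $\Lambda_\alpha$. Since $\binom mk^2/\sigma^2\to(1-\theta)^d$, we have, matrix element by matrix element,
\begin{equation}\label{eq:cov}
\overline{H\otimes H}\ \longrightarrow\ (1-\theta)^d\sum_{\alpha,\beta}\Lambda_\beta^\dag\Lambda_\alpha\otimes\Lambda_\alpha^\dag\Lambda_\beta=\E\,W(z)\otimes W(-z).
\end{equation}
Each matrix element of the sum has finitely many terms. On the right $W(z)=\exp(z\cdot a^\dag-\bar z\cdot a)$ is the unitary displacement operator, and $z$ has $d$ independent complex gaussian components of variance $t$.

To check the equality in (\ref{eq:cov}), use the vectors $|x)=\sum_\mu x^\mu|\mu\rangle/\sqrt{\mu!}$. They satisfy
\[
\Lambda_\alpha|x)=\frac{\theta^{|\alpha|/2}x^\alpha}{\sqrt{\alpha!}}\,\big|\sqrt{1-\theta}\,x\big),\qquad
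(y|W(z)|x)=e^{-|z|^2/2+\bar y\cdot z-\bar z\cdot x+\bar y\cdot x}.
\]
Since $t/(1+t)=\theta$, both sides have the same matrix element between $(y|\otimes(y'|$ and $|x)\otimes|x')$, namely
\[
(1-\theta)^d\exp\big[\bar y\cdot x+\bar y'\cdot x'-\theta(\bar y-\bar y')\cdot(x-x')\big].
\]

We must justify using (\ref{eq:cov}) inside a diagram. An averaged product of copies of $H$ commutes with the irreducible action of $\mathrm U(l)$ on $\cH_m$, so it is a scalar. We may therefore replace $\langle\cdot\rangle$ by $\langle0|\cdot|0\rangle$ in (\ref{eq:wick}) and (\ref{eq:Y}), where $|0\rangle$ is the state with $\mu=0$. Let $\Pi_s$ project onto $|\mu|\le s$. Insert $\Pi_{s_p}$ after the $p$'th operator to act, with $s_0=0$. For fixed cutoffs the result is a fixed polynomial in finitely many covariances. It converges to the same truncated expression with $W(z_e)$ and $W(-z_e)$ at the two ends of each chord $e$, averaged over independent $z_e$.

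Insert the projectors one at a time, starting from the right. The change caused by the $p$'th is at most $C\Delta_p^{1/2}$, where $C$ depends only on $n,d,s_1,\dots,s_{p-1}$ and
\[
\Delta_p=\overline{\|(1-\Pi_{s_p})H\Pi_{s_{p-1}}\|_{\rm HS}^2}=\mathrm{rank}\,\Pi_{s_{p-1}}-\overline{\|\Pi_{s_p}H\Pi_{s_{p-1}}\|_{\rm HS}^2}.
\]
For this bound, the untruncated factors on the left are handled by Cauchy--Schwarz and (\ref{eq:Y}). The others are handled by H\"older's inequality, the equivalence of the moments of gaussian Hilbert--Schmidt norms, and $\overline{\|H\Pi_s\|^2_{\rm HS}}=\mathrm{rank}\,\Pi_s$ for $m\ge s$. By (\ref{eq:cov}) and unitarity,
\[
\lim_{m\to\infty}\Delta_p=\E\|(1-\Pi_{s_p})W(z)\Pi_{s_{p-1}}\|^2_{\rm HS},
\]
which tends to zero as $s_p\to\infty$. The same quantities bound the effect of the cutoffs on the product of the $W$'s. Choosing $s_1,s_2,\dots$ successively large makes both errors arbitrarily small, so the cutoffs can be removed.

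It remains to evaluate the product. Define the antisymmetric $n\times n$ matrix $A_\pi$ by $A_{ef}=-A_{fe}=1$ if $e$ crosses $f$ and starts to the left of it, and $A_{ef}=0$ if the chords do not cross. The relation $W(z)W(z')=e^{z\cdot\bar z'-\bar z\cdot z'}W(z')W(z)$ reduces the product to the phase $\exp(-\sum_{e,f}A_{ef}\,\bar z_e\cdot z_f)$. Its gaussian average gives
\begin{equation}\label{eq:levels}
T_\pi\to\det\Big(1+\frac{\theta}{1-\theta}A_\pi\Big)^{-(l-1)} .
\end{equation}

For $\theta=0$ this is the gaussian, as found at fixed $k$ in \cite{weidbose}. For $n\le3$ the determinant equals $1+\crs(\pi)t^2$, so the limiting moments are
\[
M_4=2+\frac1{(1+t^2)^d},\qquad M_6=5+\frac6{(1+t^2)^d}+\frac3{(1+2t^2)^d}+\frac1{(1+3t^2)^d}.
\]
For $0<\theta<1$ the sixth moment exceeds that of the $q$-normal law with the same kurtosis. In particular the density is not semi-circular for $\frac12<\theta<1$, in contrast with the dilute limit. If $k/m\to1$, then (\ref{eq:Qmono}) gives $\limsup Q_k\le(1+t^2)^{-d}$ for every $t$, and (\ref{eq:semi}) gives the semi-circle. We remark that for $l=2$ and $\theta=\frac12$, (\ref{eq:cov}) is the covariance of white noise projected onto the lowest Landau level. That model was solved by Wegner \cite{wegner}, and determinants of this kind are known from its moments \cite{mp}.

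\medskip
\noindent\textit{The Limiting Densities.~}Along any sequence with $N\to\infty$ we can pass to a subsequence on which either $R\to\infty$ and $q$ converges, or $R$ is constant. In the second case we may assume that $m$, or $h$ for fermions, or $l$ for bosons, is constant. We may also assume that $k/m$ converges and that $k$ is constant or diverges. All these cases have now been treated.

To compare a single spectrum with the average, let $f$ be a $1$-Lipschitz function. The Hoffman--Wielandt inequality gives $|\langle f(H)\rangle-\langle f(H')\rangle|^2\le\langle(H-H')^2\rangle$. Furthermore $\langle(P(v\otimes1)P)^2\rangle\le\langle P(v^2\otimes1)P\rangle=\tr\, v^2/N_k$. So $\langle f(H)\rangle$ is a $\sqrt w$-Lipschitz function of the standard gaussian vector $v$. By the gaussian Poincar\'e inequality its variance is at most $w$.

By (\ref{eq:w}), $w\to0$ if $h+k\to\infty$ for fermions, or $l+k\to\infty$ for bosons. Otherwise these two parameters are constant along a subsequence, on which $m\to\infty$ and $w$ tends to the positive bound in (\ref{eq:w}). The centroid then remains random. This rules out a deterministic limit of the density, because with $\overline{\langle H^2\rangle}=1$ such a limit would force $\langle H\rangle$ to converge in probability to a constant. We have arrived at the final result.

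\begin{theorem}\label{th:all}
Consider a sequence of fermionic or bosonic embedded GUEs with $N\to\infty$. In each of the following cases the averaged level density of $H$ converges, weakly and in all moments, to the symmetric law indicated.
\begin{enumerate}
\item[(i)] $R\to\infty$ and $q\to q_0\in[0,1]$, for either statistics: the $q_0$-normal law.
\item[(ii)] $m$ and $k$ fixed, for either statistics: the law with weights (\ref{eq:particles}).
\item[(iii)] Fermions with $l-m$ fixed: the law with weights (\ref{eq:holes}) if $k$ is fixed, and the semi-circle if $k\to\infty$.
\item[(iv)] Bosons with $l$ fixed and $k/m\to\theta$: the law with weights (\ref{eq:levels}) if $\theta<1$, and the semi-circle if $\theta=1$.
\end{enumerate}
Every sequence has a subsequence of one of these types, so there are no other limits. The limit fails to be $q$-normal exactly in (ii) with $2k\le m$, in (iii) with $k$ fixed, and in (iv) with $0<\theta<1$. The density of a single spectrum converges weakly in probability to the same limit if and only if $l-m+k\to\infty$ for fermions, or $l+k\to\infty$ for bosons.
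\end{theorem}

\medskip
\noindent\textit{Conclusions.~}We have calculated all moments of the embedded GUE and listed all limits of its averaged level density. The $q$-normal law holds whenever $R$ is large, at any filling and any rank, including dense bosons with $l\to\infty$. Its accuracy for each fixed moment is $O(R^{-1/2})$, and this uniform rate cannot be improved. For few particles the transition at $2k=m$ occurs in all moments, as suggested in \cite{sm}, although from the tenth moment on there are thresholds other than $jk=m$. Few holes and few levels lead to different laws, and for bosons in a fixed number of levels the semi-circle is reached only as $k/m\to1$. Our results concern the global density in the unitary class. They do not address the extreme eigenvalues, the local level statistics, or the orthogonal and symplectic ensembles.

\end{document}
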